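# MEMBRANE: Sound Privacy Auditing of Machine Learning Models without Non-Members

Claude

*Autonomous unpublished manuscript*

## Abstract

We present MEMBRANE, an audit that turns a trained model and part of its i.i.d. training set into a lower confidence bound on the differential privacy parameter $\epsilon$. It uses no non-members, real or generated, no canaries and no retraining, and it is valid for every data distribution. Its signal is the negative correlation that fitting creates between the gradients of distinct training points. For any nearly stationary model whose gradients have large effective dimension $d$, it certifies $\epsilon=\Omega(\sqrt{d/n})$ from $O(n/\sqrt d)$ of the $n$ training points. Conversely, no valid audit detects leakage from a $B$-bit model with $o(n/\sqrt B)$ members, whatever generator it uses. For noisy Gaussian means, auditing from members has a sharp threshold, located where the privacy noise equals the sampling noise.

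## 1 Introduction

A privacy audit refutes a claim of Differential Privacy (DP) by exhibiting leakage that the claim forbids. Standard audits run a membership inference attack (MIA) that separates training points, the members, from comparable non-members. Comparability is enforced by randomizing the training set (Jagielski et al., 2020; Steinke et al., 2023), which an auditor who arrives after training cannot do.

Kazmi et al. (2024) asked what such an auditor can learn from the model and a set of known members. Their method, PANORAMIA, synthesizes non-members with a generator. It lower-bounds $c+\epsilon$, where $c$ measures the generator's error, and subtracts a lower bound on $c$. The difference is not a lower bound on $\epsilon$, and they leave obtaining one as their main open problem.

Later corrections remain conditional on knowing the distribution shift (Cebere et al., 2026; Tang et al., 2026). The obstacle is that a model may prefer members to synthetic points simply because it has learned the distribution better than the generator has. We therefore ask: *Can members alone prove that an ordinary trained model leaks, and how many members does it take?*

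**Our contributions.** We propose MEMBRANE, for *MEMBer Repulsion Auditing with No External data*, which compares members with one another (§3). Let $g(x)$ be the model's loss gradient at $x$. Two fresh points from any distribution satisfy
$$\mathbb E\langle g(X),g(X')\rangle=\|\mathbb E g(X)\|^2\ge0 .$$
At a stationary point, the training gradients sum to zero, so
$$\sum_{i\ne j}\langle g(x_i),g(x_j)\rangle=-\sum_i\|g(x_i)\|^2<0 .$$
Good generalization cannot explain this sign. We prove that DP limits such repulsion, and obtain the following results.

1. **Soundness.** MEMBRANE returns a finite-sample lower confidence bound on $\epsilon$ for every data distribution and every training algorithm, under pure or approximate DP (Theorem 1).
2. **Power on every fitted model.** For any training set and any nearly stationary model with large enough effective dimension $d$, $O(n/\sqrt d)$ random members certify $\epsilon=\Omega(\sqrt{d/n})$. With all members, the bound can reach $(1-o(1))\ln n$. No convexity is needed (Theorem 2).
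3. **A matching limit.** For every algorithm and distribution, a sound audit needs $\Omega(n/\sqrt{\min\{B,n\}})$ members to detect leakage from a $B$-bit model (Theorem 3).
4. **A sharp threshold.** For Gaussian means, auditing from members is possible when the privacy noise is below the sampling noise, and impossible above it. In the high-privacy regime, our certified $\epsilon$ is optimal up to $O(\sqrt{\ln(1/\delta)})$ (Proposition 3 and Theorem 4).

## 2 Background and Related Work

Two datasets in $\mathcal X^n$, $n\ge2$, are neighbours if they differ in one record. All spaces are standard Borel and all maps are measurable.

**Definition 1** (Differential Privacy; Dwork and Roth, 2014). A mechanism $M$ is $(\epsilon,\delta)$-DP if $\mathbb P[M(x)\in O]\le e^\epsilon\,\mathbb P[M(x')\in O]+\delta$ for all neighbours $x,x'$ and all events $O$.

Pure $\epsilon$-DP for addition or removal of a record implies $2\epsilon$-DP in this sense. Halving our bounds therefore audits that notion too.

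**Audits without retraining.** PANORAMIA calls a generator $\mathcal G$ $c$-close to the data distribution $\mathcal D$ if $\mathcal D\le e^c\mathcal G$. Cebere et al. (2026) replace $c$ by pointwise propensity scores, and Yang et al. (2026) transport attack scores between distributions under an invariance assumption. Tang et al. (2026) note that the first two frameworks yield lower bounds only when $c$ or the propensities are correctly upper-bounded. Rossi et al. (2026) obtain exact non-members for naturally occurring random identifiers, whose distribution is known. We assume nothing about $\mathcal D$.

**Proofs of training.** Zhang et al. (2024) argue that MIAs cannot prove that a model was trained on given data, because the null hypothesis cannot be sampled. For i.i.d. data, our test controls false positives without sampling the null. Appendix C discusses the origins of the techniques we use.

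## 3 MEMBRANE

The auditor fixes a feature map $g_f:\mathcal X\to\mathbb R^p$ with $\|g_f(x)\|\le1$, which may depend arbitrarily on the target model $f$. The default is the per-example gradient, including any regularizer, divided by a constant and clipped to the unit ball.

For a training set $x_1,\dots,x_n$, write $g_i=g_f(x_i)$ and $K_{ij}=\langle g_i,g_j\rangle$. We use three statistics:
$$A=\sum_i\|g_i\|^2,\qquad R=\Big\|\sum_i g_i\Big\|,\qquad F=\|K\|_{\mathrm F}=\Big\|\sum_i g_ig_i^\top\Big\|_{\mathrm F}.$$

We call $f$ **$\rho$-fitted** if $A>0$ and $R^2\le(1-\rho)A$. Fresh data have $\mathbb ER^2\ge\mathbb EA$, while a stationary point with unclipped gradients has $R=0$. The mean squared norm and the **effective dimension** are
$$t=A/n,\qquad d=\min\{A^2/F^2,\ A\}.$$
The ratio $A^2/F^2$ equals $q$ when $K$ has exactly $q$ nonzero eigenvalues, all equal.

**Phase 1:** The auditor bounds $A$, $R$ and $F$ from $m$ random members. It first converts them into independent uniform draws from the training set. Having used $u$ members so far, it repeats a uniformly chosen one of them with probability $u/n$, and otherwise takes the next unused member. It then takes medians of unbiased estimates.

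**Phase 2:** The auditor converts these bounds into a privacy bound. For $\alpha\in(0,1)$, let $\ell=1+\ln(2/\alpha)$ and define
$$\Psi(a,r,\phi)=\sup_{k>0}\left\{2\operatorname{arsinh}\!\left(\frac{\big(a-k-(r+2k)^2-16n^2\delta/\alpha\big)_+^{3/2}}{3(\phi+2k)\sqrt{n\,(1+3(r+2k)^2)}}\right)-\frac{\ell}{k}\right\}.\tag{1}$$

---

**Algorithm 1: MEMBRANE**

**Input:** model $f$, $m$ members, training size $n$, map $g_f$, parameters $\rho,\beta\in(0,1)$ and $\delta\ge0$.

**Phase 1:**

1. If $m=n$, set $(A_{\rm lb},R_{\rm ub},F_{\rm ub})=(A,R,F)$ and go to Phase 2.
2. Let $L$ be the least odd integer $\ge3\ln(6/\beta)$, and $h=\lfloor m/L\rfloor$. Return $0$ if $h<2$. Set $\kappa=49n/h$.
3. Form $L$ blocks of $h$ independent draws. In a block with features $v_1,\dots,v_h$, compute
$$\frac nh\sum_i\|v_i\|^2,\qquad \Big(\frac{n^2}{h(h-1)}\sum_{i\ne j}\langle v_i,v_j\rangle\Big)_+^{1/2},\qquad \Big(\frac{n^2}{h(h-1)}\sum_{i\ne j}\langle v_i,v_j\rangle^2\Big)^{1/2}.$$
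Let $\hat A,\hat R,\hat F$ be their respective medians over blocks.
4. Set $F_{\rm ub}=2\hat F+\kappa$, $\ R_{\rm ub}=\hat R+\sqrt{\kappa F_{\rm ub}}$ and $A_{\rm lb}=\hat A-\kappa F_{\rm ub}$.

**Phase 2:**

5. Let $\Gamma=\{(1+\rho/100)^j:j=0,1,\dots\}\cap[1,6n]$ and $\alpha=\beta/(2|\Gamma|^3)$.
6. Evaluate $\Psi$ at all $(a,r,\phi)\in\Gamma^3$ with $a\le A_{\rm lb}$, $r\ge R_{\rm ub}$ and $\phi\ge F_{\rm ub}$.

**Return** $\epsilon_{\rm lb}$, the maximum of these values and $0$.

---

For fixed $\rho$ and $\beta$, the algorithm has $L=O(1)$, $1/\alpha=O(\ln^3n)$ and $\ell=O(\ln\ln n)$.

## 4 Certifying Privacy Leakage with MEMBRANE

**Definition 2** (Member-only game). Draw $X\sim\mathcal D^n$ and $f=M(X)$. The auditor knows $n$. It receives $f$ and the records at $m$ uniformly random distinct positions, in random order and without their positions. It outputs $\epsilon_{\rm lb}\ge0$. For given $\beta$ and $\delta$, the audit is **sound** if
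$$\mathbb P[\epsilon_{\rm lb}>\epsilon]\le\beta\quad\text{for every }\mathcal D,\text{ every }\epsilon\ge0\text{ and every }(\epsilon,\delta)\text{-DP mechanism }M.$$

An auditor in this game may train generators, baselines and attacks, and may contain any pretrained model. Other training data that are independent of $X$ count as internal randomness of $M$.

### 4.1 Formalizing Repulsion as a Hypothesis Test

We study the law of the training set conditional on the model. A reduction in Appendix B.2 lets us take $\mathcal X$ finite. Write a dataset as $(x,z)$, where $x$ is its first record.

**Definition 3** (Smoothness). An exchangeable law $\pi$ on $\mathcal X^n$ is $(\epsilon,\gamma)$-smooth if some distribution $\mathcal D$ of full support satisfies
$$\sum_{x,y,z}\big(\pi(x,z)\mathcal D(y)-e^\epsilon\pi(y,z)\mathcal D(x)\big)_+\le\gamma.\tag{2}$$

Under $(\epsilon,\delta)$-DP, the law of the shuffled training set given $f$ is $(\epsilon,\gamma_f)$-smooth with $\mathbb E\gamma_f\le\delta$. Our central inequality draws a consequence of smoothness in which $\mathcal D$ no longer appears.

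**Proposition 1** (Repulsion inequality). *Fix a feature map into the unit ball. Let $\pi$ be $(\epsilon,\gamma)$-smooth, with $\mathbb E_\pi A\ge a$, $\mathbb E_\pi R^2\le r^2$ and $\mathbb E_\pi F\le\phi$, where $\phi>0$. Then*
$$\sinh(\epsilon/2)\ \ge\ \frac{(a-r^2-8n^2\gamma)_+^{3/2}}{3\phi\sqrt{n(1+3r^2)}}.$$

*Proof.* In Appendix B.1. ∎

An auditor sees one dataset, and the statistics need not concentrate under $\pi$. We handle this by reweighting $\pi$ towards the event being tested, at a small cost in smoothness.

**Proposition 2.** *Let $M$ be $(\epsilon,\delta)$-DP, let $\mathcal D$ be arbitrary, and fix $a,r,\phi>0$ and $\alpha\in(0,1)$. If $\Psi(a,r,\phi)>\epsilon$, then for $X\sim\mathcal D^n$ and $f=M(X)$,*
$$\mathbb P[A\ge a,\ R\le r,\ F\le\phi]\le\alpha .$$

*Proof.* In Appendix B.2. ∎

### 4.2 The Lower Bound and Its Interpretation

It remains to account for the members that the auditor does not see.

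**Lemma 1.** *Fix any training set and model, and suppose $m<n$ and $h\ge2$. With probability at least $1-\beta/2$ over the sampling,*
$$F\le F_{\rm ub}\le3F+2\kappa,\qquad R\le R_{\rm ub}\le R+2\sqrt{\kappa F_{\rm ub}},\qquad A-2\kappa F_{\rm ub}\le A_{\rm lb}\le A .$$

*Proof.* In Appendix B.3. ∎

**Theorem 1** (Soundness). *MEMBRANE is sound for every feature map and every $m\le n$.*

*Proof.* Suppose that $\epsilon_{\rm lb}>\epsilon$ and that the bounds of Phase 1 hold. Then the event of Proposition 2 occurs for some grid triple with $\Psi(a,r,\phi)>\epsilon$. The total probability of error is at most $\beta/2+|\Gamma|^3\alpha=\beta$. ∎

**Meaning of the bound.** The value $\epsilon_{\rm lb}$ has the same meaning as in an audit with randomized canaries. A poor choice of features can make the test less powerful, but cannot invalidate it.

**Remark 1.** The event $\epsilon_{\rm lb}>0$ also tests whether the data were used at all, under a weaker assumption. If the auditor's $m$ points are i.i.d. and independent of $f$, its view given $f$ is that of Definition 2 with a constant mechanism. The false positive rate is then at most $\beta$, however $f$ was trained and whatever value of $n$ is entered.

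**Remark 2.** A public generator can still help. Whiten the gradients by their second-moment matrix $\Sigma_{\mathcal G}\succ0$ under the generator. If the corresponding training matrix lies between $e^{-c}\Sigma_{\mathcal G}$ and $e^c\Sigma_{\mathcal G}$ and no clipping occurs, then $A^2/F^2\ge e^{-2c}p$. Generator quality thus affects only power.

## 5 Theoretical Evaluation

### 5.1 Power on Every Fitted Model

The next guarantee holds for each individual training set and model.

**Theorem 2** (Power). *For each $\rho\in(0,1)$ there are $c,C>0$, depending only on $\rho$, with the following property. Let $f$ be $\rho$-fitted, with $td\ge C\ell^2$, and let $\delta\le\alpha t/(Cn)$. Suppose that*
$$m\ge CLn/\sqrt d\qquad\text{or}\qquad m=n.$$
*Put $\eta=0$ if $m=n$, and $\eta=Ln/(m\sqrt d)$ otherwise. With probability at least $1-\beta/2$ over the sampling,*
$$\epsilon_{\rm lb}\ge\max\Big\{\tfrac12\ln(1+y),\ 2\ln y-1\Big\},\qquad y=c\sqrt{\frac{td}{R^2+\eta A+\ell^2}} .$$
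*In particular, $\epsilon_{\rm lb}=\Omega(\sqrt{d/n})$.*

*Proof.* In Appendix B.4. ∎

As an example, fix $\beta$ and take an overparameterized stationary model with $t=\Omega(1)$ and $d=\Omega(n)$. Then $O(\sqrt n)$ members certify a constant $\epsilon$, and the whole training set certifies $\ln n-O(\ln\ln\ln n)$. For comparison, the audit of Steinke et al. (2023) certifies $\ln n+O(1)$ when it inserts $n$ canaries and guesses all of them correctly.

### 5.2 How Many Members Are Needed

**Theorem 3** (Limit for all audits). *Fix any $\mathcal D$ and any mechanism $M$, and let $I=I(X;f)$ be the mutual information in nats. Every sound audit satisfies*
$$\mathbb P[\epsilon_{\rm lb}>0]\le\beta+\min\Big\{\frac{m\sqrt I}{n-m+1},\ \frac{m^2}{2n}\Big\}.$$

*Proof.* In Appendix B.5. ∎

A model with $p$ parameters of $b$ bits each has $I\le bp\ln2$. Under the hypotheses of Theorem 2 with $d=\Omega(p)$, the number of members that MEMBRANE needs is therefore optimal up to $O(\sqrt b)$. When $d=\Omega(n)$, it is optimal up to a constant.

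This comparison holds instance by instance. The competing audit may be tailored to $M$ and $\mathcal D$, and may even contain a perfect generator, provided it stays sound when that generator is wrong.

### 5.3 Private Mechanisms

We now consider two standard mechanisms.

- The **Gaussian mean** has $\mathcal D=\mathcal N(\theta,I_p)$ and $f=(\sum_iX_i+\sigma Z)/n$, with $Z\sim\mathcal N(0,I_p)$. Privacy noise equals sampling noise at $\sigma^2=n$. Define
$$\mu^2=\frac{p}{\sigma^2+n^2/(m\sqrt p)}.$$
- The **geometric histogram** has $\mathcal D$ uniform on the standard basis of $\mathbb R^p$ and $f=(\sum_iX_i+Z)/n$. The coordinates of $Z$ are independent integers with $\mathbb P[Z_j=z]\propto e^{-\epsilon_0|z|/2}$. This mechanism is $\epsilon_0$-DP.

We use the features $(x-f)/(2\sqrt p)$ and $(x-f)/2$ respectively, clipped to the unit ball.

**Proposition 3.** *Fix $\beta$ and $\rho\in(0,1/2)$. Let $n\to\infty$ with $\ln^2n\le p\le n$ and $\delta\le n^{-2}$. There are constants $c,C>0$ such that:*

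*(a) For the Gaussian mean with any $\theta$, if $\sigma^2\le(1-2\rho)n$ and $m\ge Cn/\sqrt p$, then $\epsilon_{\rm lb}\ge c\ln(1+\mu)$ with probability at least $1-\beta/2-o(1)$.*

*(b) For the geometric histogram, if $C\sqrt{p/n}\le\epsilon_0\le\ln p$ and $m=n$, then $\epsilon_{\rm lb}\ge c\,\epsilon_0$ with probability at least $0.98$ for large $n$.*

*Proof.* In Appendix B.6. ∎

Part (b) recovers the true privacy parameter up to a constant factor. The next theorem shows that both conditions in part (a) are needed.

**Theorem 4** (Limits for the Gaussian mean). *Fix a sound audit, any $p$, and $\zeta\in(0,1/2]$.*

*(a) If $\sigma^2\ge n$ or $m\le\zeta n/\sqrt p$, then $\mathbb P[\epsilon_{\rm lb}>0]\le\beta+\zeta$ for some $\theta$.*

*(b) If $m\le n/2$, $p\ge\ln n$ and $0<\delta<1$, then for some $\theta$ and a constant $C_\zeta$ depending only on $\zeta$,*
$$\mathbb P\Big[\epsilon_{\rm lb}>C_\zeta\big(\mu\sqrt{\ln(1/\delta)}+\mu^2\big)\Big]\le\beta+\zeta .$$

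*Proof.* In Appendix B.7. ∎

In the setting of Proposition 3(a), $R^2/A=(1+o(1))\sigma^2/n$. The boundary $R^2=A$ of our fit condition is thus the boundary for all audits of this mechanism. Where both results apply and $\mu\le1$, the best certifiable value has order $\mu$, up to a factor $\sqrt{\ln(1/\delta)}$.

## 6 Impact, Limitations and Future Directions

A model fitted to its training set carries evidence of that fact which can be checked without reference data. This gives a proper lower bound on $\epsilon$ in the setting of Kazmi et al. (2024), and identifies the number of members such a bound requires.

The guarantees have three limitations. First, soundness requires i.i.d. records, and curation such as deduplication can itself create repulsion. Second, power requires representative members and features whose training sum is small. We make no claim about models far from stationarity, or about contributors with atypical data, and an output of zero is not evidence of privacy. Third, the constants are conservative, especially in Phase 1, and we have run no experiments.

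Two questions remain open. One is whether the factor $\sqrt{\ln(1/\delta)}$ can be removed. The other is whether interactions among three or more members expose natural models on which pairwise tests fail.

## Appendix A: Notations

| Notation | Description |
|---|---|
| $n$, $m$ | numbers of training records and known members |
| $A$, $R$, $F$ | total squared feature norm, norm of the feature sum, Frobenius norm of $K$ |
| $t$, $d$, $p$ | mean squared feature norm, effective dimension, ambient dimension |
| $\beta$, $\alpha$ | error levels of the audit and of one test |
| $\ell$ | $1+\ln(2/\alpha)$ |
| $L$, $h$, $\kappa$ | number of blocks, block size, $49n/h$ |

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Let $s=2\sinh(\epsilon/2)$. Let $\pi_1$ and $\pi_-$ be the marginal laws of the first record and of the remaining records. We first eliminate $\mathcal D$.

**Lemma 2.** *If $\pi$ is $(\epsilon,\gamma)$-smooth and $\mathbb E_{z\sim\pi_-}T(x,z)=0$ for every $x$, then*
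$$\mathbb E_\pi T\le s\,\big(\mathbb E_{\pi_1\otimes\pi_-}T^2\big)^{1/2}+2\gamma\|T\|_\infty .$$

*Proof.* Let $Q=\mathcal D\otimes\pi_-$ and $q=d\pi/dQ$. In (2), move the sum over $y$, or the sum over $x$, inside the positive part. This gives, respectively,
$$\mathbb E_Q(q-e^\epsilon)_+\le\gamma,\qquad \mathbb E_Q(1-e^\epsilon q)_+\le\gamma .$$

Every $q\ge0$ satisfies
$$|q-1|\le s\sqrt q+(q-e^\epsilon)_++(1-e^\epsilon q)_+ .$$
For $q\in[e^{-\epsilon},e^\epsilon]$, this is $|q^{1/2}-q^{-1/2}|\le s$. For $q>e^\epsilon$, use $e^\epsilon-1=se^{\epsilon/2}\le s\sqrt q$. For $q<e^{-\epsilon}$, use $(e^\epsilon-1)q=se^{\epsilon/2}q\le s\sqrt q$.

Since $\mathbb E_QT=0$,
$$\mathbb E_\pi T=\mathbb E_Q[(q-1)T]\le s\,\mathbb E_Q[\sqrt q\,|T|]+2\gamma\|T\|_\infty .$$
Apply Cauchy–Schwarz in $z$, then Jensen's inequality in $x$:
$$\mathbb E_Q[\sqrt q\,|T|]\le\Big(\sum_x\mathcal D(x)\,\mathbb E_{\pi_-}[q(x,\cdot)]\;\mathbb E_{\pi_-}[T(x,\cdot)^2]\Big)^{1/2}.$$
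Finally, $\mathcal D(x)\,\mathbb E_{\pi_-}q(x,\cdot)=\pi_1(x)$. ∎

We now prove the proposition. All moments are under $\pi$. Put $\nu=\mathbb Eg_1$ and $\bar g=g-\nu$, and define
$$\Lambda=n\operatorname{Cov}(g_1),\qquad V=\operatorname{Cov}\Big(\sum_{i=1}^ng_i\Big).$$
Exchangeability gives
$$-\mathbb E\,\bar g_1\bar g_2^\top=\frac{\Lambda-V}{n(n-1)},\qquad \operatorname{Cov}\Big(\sum_{i=2}^ng_i\Big)=\frac{\Lambda+(n-2)V}{n}.\tag{3}$$
We have $\operatorname{tr}\Lambda=\mathbb EA-n\|\nu\|^2$, $\operatorname{tr}V=\mathbb ER^2-n^2\|\nu\|^2$ and $0\preceq\Lambda\preceq\mathbb E\sum_ig_ig_i^\top$. Hence
$$\operatorname{tr}(\Lambda-V)\ge a-r^2,\qquad\operatorname{tr}V\le r^2,\qquad\|\Lambda\|_{\rm F}\le\phi .\tag{4}$$

For $\tau>0$, let $P$ project onto the eigenspaces of $\Lambda$ with eigenvalue at most $\tau$. Take
$$T(x,z)=-\Big\langle P\bar g(x),\ \sum_{i=2}^n\bar g(z_i)\Big\rangle .$$
This function is centred in $z$, and $\|T\|_\infty\le4n$. By (3) and (4),
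$$n\,\mathbb E_\pi T=\operatorname{tr}P(\Lambda-V)\ge a-r^2-\phi^2/\tau,$$
because $\operatorname{tr}(I-P)\Lambda\le\|\Lambda\|_{\rm F}^2/\tau$ and $\operatorname{tr}(I-P)V\ge0$. Also,
$$n^2\,\mathbb E_{\pi_1\otimes\pi_-}T^2=\operatorname{tr}\big(P\Lambda P(\Lambda+(n-2)V)\big)\le\phi^2+n\tau r^2 .$$

Let $\Delta=a-r^2-8n^2\gamma$, which we may assume positive. Lemma 2 yields
$$\Delta-\phi^2/\tau\le s\sqrt{\phi^2+n\tau r^2}.$$
Choose $\tau=3\phi^2/\Delta$, square, and use $\Delta\le\mathbb EA\le n$:
$$\tfrac49\Delta^3\le s^2\phi^2(\Delta+3nr^2)\le s^2\phi^2n(1+3r^2).$$
Substituting $s=2\sinh(\epsilon/2)$ gives the claim. ∎

### B.2 Proof of Proposition 2

Suppose that the event has probability greater than $\alpha$. We show that $\Psi(a,r,\phi)\le\epsilon$.

**Reductions.** Draw $N$ points from $\mathcal D$, then draw $n$ points independently from their empirical distribution. The result is within $n^2/N$ of $\mathcal D^n$ in total variation. Taking $N$ large, the event has probability greater than $\alpha$ under some finitely supported distribution. We may therefore assume that $\mathcal X$ is finite and $\mathcal D$ has full support.

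We may also let $M$ shuffle its input first. This preserves DP and the joint law of the symmetric statistics $A,R,F$.

**Selecting a model.** Let $p(f\mid\mathbf x)$ be the density of $M(\mathbf x)$ with respect to the marginal law of $f$. The conditional law $\pi_f(\mathbf x)=\mathcal D^n(\mathbf x)p(f\mid\mathbf x)$ is almost surely exchangeable. Let $\gamma_f$ be the left side of (2) for $\pi_f$. Then
$$\mathbb E\gamma_f=\sum_{x,y,z}\mathcal D(x)\mathcal D(y)\mathcal D^{n-1}(z)\;\mathbb E_f\big(p(f\mid x,z)-e^\epsilon p(f\mid y,z)\big)_+\le\delta .$$

Let $\Omega_f$ be the set of datasets with $A\ge a$, $R\le r$ and $F\le\phi$ under the features $g_f$. By assumption, $\mathbb E\pi_f(\Omega_f)>\alpha$. If $\delta>0$, the variable $\pi_f(\Omega_f)-\alpha/2-\alpha\gamma_f/(2\delta)$ has positive mean. Some $f$ therefore satisfies
$$\pi_f(\Omega_f)\ge\alpha/2,\qquad\gamma_f/\pi_f(\Omega_f)\le2\delta/\alpha .\tag{5}$$
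If $\delta=0$, then $\gamma_f=0$ almost surely and (5) again holds for some $f$. Fix such an $f$ and drop the subscript.

**Reweighting.** Fix $k>0$ and put $\lambda=\ell/k$. Let $H$ be the Hamming distance to $\Omega$, and define
$$W=e^{-\lambda H},\qquad \pi'=W\pi/\mathbb E_\pi W.$$
The law $\pi'$ is exchangeable, and $\mathbb E_\pi W\ge\pi(\Omega)$. Since $W(x,z)\le e^\lambda W(y,z)$ and $W\le1$,
$$\big(\pi'(x,z)\mathcal D(y)-e^{\epsilon+\lambda}\pi'(y,z)\mathcal D(x)\big)_+\le\frac{\big(\pi(x,z)\mathcal D(y)-e^\epsilon\pi(y,z)\mathcal D(x)\big)_+}{\pi(\Omega)} .$$
By (5), $\pi'$ is $(\epsilon+\lambda,\,2\delta/\alpha)$-smooth.

Moreover, $\mathbb E_{\pi'}e^{\lambda H}=1/\mathbb E_\pi W\le2/\alpha$. The function $(\ln u)^2$ is concave on $[e,\infty)$. Jensen's inequality for $u=e^{1+\lambda H}$ gives $\mathbb E_{\pi'}(1+\lambda H)^2\le\ell^2$, so $\mathbb E_{\pi'}H^2\le k^2$.

Replacing one record changes $A$ by at most $1$, and changes $R$ and $F$ by at most $2$. Thus $A\ge a-H$, $R\le r+2H$ and $F\le\phi+2H$. It follows that
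$$\mathbb E_{\pi'}A\ge a-k,\qquad\mathbb E_{\pi'}R^2\le(r+2k)^2,\qquad\mathbb E_{\pi'}F\le\phi+2k .$$
Proposition 1, applied to $\pi'$, shows that the expression in braces in (1) is at most $\epsilon$. This holds for every $k>0$. ∎

### B.3 Proof of Lemma 1

Put $w=nF/h$. Let $J$ be either $K$ or its entrywise square. In both cases $J$ is positive semidefinite, by the Schur product theorem, and $\|J\|_{\rm F}\le F$. The quantity $U=\mathbf 1^\top J\mathbf 1$ equals $R^2$ or $F^2$, respectively.

Let $\hat U$ be $n^2$ times the average of $J$ over pairs of draws in one block. It is unbiased for $U$. The variance formula for U-statistics (Hoeffding, 1948) gives
$$\operatorname{Var}(\hat U/n^2)=\frac{4(h-2)\xi_1+2\xi_2}{h(h-1)}\le\frac{4\xi_1}h+\frac{4\xi_2}{h^2}.$$
Here $\xi_1$ is the variance of a uniformly chosen row mean of $J$, and $\xi_2$ is the variance of a uniformly chosen entry. They satisfy
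$$\xi_1\le\|J\mathbf 1\|^2/n^3\le\|J\|_{\rm op}U/n^3\le FU/n^3,\qquad\xi_2\le F^2/n^2 .$$
Hence $\operatorname{Var}\hat U\le4(Uw+w^2)$. By Chebyshev's inequality, $|\hat U-U|\le6\sqrt{Uw+w^2}$ with probability at least $8/9$. On this event,
$$\big|\hat U_+^{1/2}-U^{1/2}\big|\le7\sqrt w=\sqrt{\kappa F}.$$
To see this, bound the left side by $|\hat U-U|/\sqrt U$ when $U>8w$, and by $|\hat U-U|^{1/2}$ otherwise.

The block estimate of $A$ is unbiased, with variance at most $(n/h)\sum_iK_{ii}^2\le w^2$. Its error is at most $3w\le\kappa F$ with probability at least $8/9$.

A median violates its bound only if at least half of the independent blocks do. This has probability at most $(2\sqrt8/9)^L\le e^{-L/3}\le\beta/6$. With probability at least $1-\beta/2$, we therefore have
$$|\hat A-A|\le\kappa F,\qquad|\hat R-R|\le\sqrt{\kappa F},\qquad|\hat F-F|\le\sqrt{\kappa F}\le(\kappa+F)/2 .$$
The last inequality gives $F\le F_{\rm ub}\le3F+2\kappa$. The other claims follow from $F\le F_{\rm ub}$. ∎

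### B.4 Proof of Theorem 2

Put $\iota=\rho/100$ and $F_*=A/\sqrt d=\max\{F,\sqrt A\}\le n$. We take $C$ large in terms of $\rho$. The hypotheses give $\eta\le1/C$ and $A\ge d\ge td\ge C\ell^2$.

**Phase 1.** If $m<n$, then $m\ge2L$, so $h\ge\max\{2,\,m/(2L)\}$ and $\kappa\le98\eta\sqrt d\le F_*$. On the event of Lemma 1, $F_{\rm ub}\le5F_*$ and $\kappa F_{\rm ub}\le490\eta A$. If $m=n$, the statistics are exact. In both cases, rounding to the grid gives a triple that is evaluated in Phase 2 and satisfies
$$a\ge\frac{(1-980\eta)A}{1+\iota},\qquad r\le1+(1+\iota)\big(R+45\sqrt{\eta A}\big),\qquad\phi\le6F_* .$$

**Choice of $k$.** Let $r_0=R+\sqrt{\eta A}+\ell$ and $k=\ell+\iota r_0$. For large $C$,
$$r_0\le2\sqrt A,\qquad k\le3\iota\sqrt A,\qquad r+2k\le\big(\sqrt{1-\rho}+8\iota\big)\sqrt A,$$
and also $a\ge(1-2\iota)A$ and $16n^2\delta/\alpha\le\iota A$. Consequently,
$$a-k-(r+2k)^2-16n^2\delta/\alpha\ge(1-6\iota)A-(1-\rho+17\iota)A\ge\rho A/2 .$$

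For the denominator in (1), we have $\phi+2k\le7F_*$. Since $k\ge1$ and $r\le47r_0\le47k/\iota$, the factor $\sqrt{1+3(r+2k)^2}$ is at most $k$ times a constant depending only on $\rho$. Using $A^{3/2}/(F_*\sqrt n)=\sqrt{td}$, we obtain
$$\epsilon_{\rm lb}\ge2\operatorname{arsinh}(u/2)-\ell/k,\qquad u=c_1\sqrt{td}/k,$$
where $c_1>0$ depends on $\rho$ but not on $C$.

**Conclusion.** We have $2\operatorname{arsinh}(u/2)\ge\max\{\ln(1+u),\,2\ln u\}$ and $\ell/k\le1$. This gives $\epsilon_{\rm lb}\ge2\ln u-1$.

Next, $Y=c_1\sqrt{td}/\ell\ge e^2$ for large $C$. By concavity,
$$\ln(1+u)=\ln(1+Y\ell/k)\ge(\ell/k)\ln(1+Y)\ge2\ell/k ,$$
so $\epsilon_{\rm lb}\ge\frac12\ln(1+u)$.

Finally, $k\le2r_0\le4\sqrt{R^2+\eta A+\ell^2}$, so $u\ge y$ with $c=c_1/4$. The last assertion follows from $R^2+\eta A+\ell^2\le2A$ and $d\le n$. ∎

### B.5 Proof of Theorem 3

A constant mechanism is $0$-DP. Soundness therefore gives $\mathbb P[\epsilon_{\rm lb}>0]\le\beta$ whenever the view consists of a fixed model and $m$ i.i.d. records. The same holds for mixtures of such views. It suffices to approximate the actual view by such a mixture in total variation.

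For the second term, condition on $(X,f)$. Sampling $m$ positions with and without replacement differ by at most $m^2/(2n)$ in total variation, and sampling with replacement gives i.i.d. records.

For the first term, assume $I<\infty$ and $m\ge2$. When $m=1$, conditioning on $f$ already gives a mixture of the required form. Relabel the records by an independent uniform permutation. They remain i.i.d., become exchangeable given $f$, and have mutual information at most $I$ with $f$. Define
$$\mathcal Z_j=(f,X_1,\dots,X_j),\qquad u_j=I(X_{j+1};\mathcal Z_j),\qquad 0\le j<n .$$
Independence and the chain rule give $\sum_ju_j\le I$. Exchangeability gives $u_{j+1}\ge I(X_{j+2};\mathcal Z_j)=u_j$. Therefore
$$u_j\le I/(n-j).\tag{6}$$

For $j\le n-m$, let $Q_j$ be the conditional law of $X_{j+1}$ given $\mathcal Z_j$. The chain rule and exchangeability give
$$D_j:=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_{j+1},\dots,X_{j+m}\mid\mathcal Z_j)\,\big\|\,Q_j^{\otimes m}\big)=\sum_{i=0}^{m-1}(u_{j+i}-u_j).$$

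Let $N=n-m+2$ and $J=\lfloor N/2\rfloor$. Telescoping and (6) yield
$$\sum_{j=0}^{J-1}D_j=\sum_{i=0}^{m-1}\sum_{v=0}^{i-1}(u_{J+v}-u_v)\le\binom m2u_{J+m-2}\le\frac{m^2I}{2(N-J)} .$$
Since $J(N-J)\ge(N-1)^2/4$, some $j$ has $D_j\le2m^2I/(n-m+1)^2$.

The tuple $(f,X_{j+1},\dots,X_{j+m})$ has the law of the actual view. By Pinsker's and Jensen's inequalities, it is within $\sqrt{D_j/2}\le m\sqrt I/(n-m+1)$ of the view that contains $f$ and $m$ conditionally independent draws from $Q_j$. That view is a mixture of the required form. ∎

### B.6 Proof of Proposition 3

In both parts we show that $t=\Omega(1)$ and $d=\Omega(p)$. The conditions on $td$ and $\delta$ in Theorem 2 then hold for large $n$. We also use $\ln(1+cv)\ge c\ln(1+v)$ for $0<c\le1$ and $v\ge0$.

**(a)** We use two standard facts (Vershynin, 2018). A $\chi^2_p$ variable lies in $(1\pm v)p$ except with probability $2e^{-\Omega(pv^2)}$, for $0<v<1$. An $n\times p$ standard Gaussian matrix has operator norm $O(\sqrt n+\sqrt p)$ with probability $1-o(1)$.

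Each $X_i-f$ has law $\mathcal N(0,(1-1/n+\sigma^2/n^2)I_p)$, and $p/\ln n\to\infty$. With probability $1-o(1)$, all $\|X_i-f\|^2$ and $\|Z\|^2$ equal $(1+o(1))p$, and $\|f-\theta\|^2=O(p/n)$. No clipping then occurs, and
$$A=(1+o(1))\,n/4,\qquad R^2=(1+o(1))\,\sigma^2/4\le(1-\rho)A .$$

The matrix with rows $X_i-f$ has operator norm $O(\sqrt n)$, so $\|K\|_{\rm op}=O(n/p)$. Since $F^2\le\|K\|_{\rm op}A$, we get $d=\Omega(p)$.

Finally, $\ell^2\le\sqrt n\le n^2/(m\sqrt p)$ for large $n$. Hence $R^2+\eta A+\ell^2=O(\sigma^2+n^2/(m\sqrt p))$, and Theorem 2 applies with $y=\Omega(\mu)$.

**(b)** Put $v=\sinh(\epsilon_0/4)$ and let $\bar X$ be the sample mean. We have $\mathbb E\|Z\|^2=p/(2v^2)$ and $\mathbb E\|\bar X\|^2\le2/p$. By Markov's inequality, with probability at least $0.98$,
$$\|Z\|^2\le50p/v^2\le800n/C^2,\qquad\|\bar X\|^2\le200/p .$$
On this event $\|f\|=o(1)$, no clipping occurs, and $A=(1+o(1))n/4$. For large $C$, $R^2=\|Z\|^2/4\le(1-\rho)A$. Moreover,
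$$4\sum_ig_ig_i^\top=\sum_i(X_i-\bar X)(X_i-\bar X)^\top+\frac{ZZ^\top}n\preceq n\operatorname{diag}(\bar X)+\frac{ZZ^\top}n ,$$
so $F=O(n/\sqrt p)$ and $d=\Omega(p)$.

Theorem 2 applies with $y=\Omega(\min\{v,\sqrt p/\ell\})$. This is $\Omega(v)$, because $v\le p^{1/4}\le\sqrt p/\ell$ for large $n$. The claim follows from $1+v\ge(1+e^{\epsilon_0/4})/2\ge e^{\epsilon_0/8}$. ∎

### B.7 Proof of Theorem 4

**Reducing the view.** By symmetry, take the known members to be the first $m$, with mean $\bar X_m$. The view is equivalent to $(f,W,E)$, where $W=\bar X_m-f$ and $E=(X_i-\bar X_m)_{i\le m}$. The residuals $E$ are independent of $W$, and their law depends on neither $\theta$ nor $\sigma$. Also,
$$W\sim\mathcal N(0,w_\sigma I_p),\qquad w_\sigma=\frac1m-\frac1n+\frac{\sigma^2}{n^2}.$$

Draw $\theta\sim\mathcal N(0,\tau^2I_p)$. Since $(f-\theta,W,E)$ is independent of $\theta$, replacing $f$ by $\theta$ in the triple changes its law by at most $\mathbb E\|f-\theta\|/\tau$ in total variation. Thus, up to an error that vanishes as $\tau\to\infty$, the law of the view is determined by the variance of $W$. We bound probabilities averaged over $\theta$, which gives the same bounds for some $\theta$.

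**The case $\sigma^2\ge n$.** Here $w_\sigma\ge1/m$. For each $\theta$, consider the mechanism that ignores its input and outputs a draw from $\mathcal N(\theta,(w_\sigma-1/m)I_p)$. It is $0$-DP. The reduction above applies to it too, with the same law of $(W,E)$. Soundness gives $\mathbb P[\epsilon_{\rm lb}>0]\le\beta+o(1)$ as $\tau\to\infty$.

**Undetectable extra noise.** Now let $m\le n/2$ and $\tilde\sigma^2=\sigma^2+\zeta n^2/(m\sqrt p)$. Since $w_\sigma\ge1/(2m)$, the quantity $v=w_{\tilde\sigma}/w_\sigma-1$ lies in $[0,2\zeta/\sqrt p]$. Therefore
$$\mathrm{KL}\big(\mathcal N(0,w_{\tilde\sigma}I_p)\,\big\|\,\mathcal N(0,w_\sigma I_p)\big)=\frac p2\big(v-\ln(1+v)\big)\le\frac{pv^2}4\le\zeta^2 .$$
By Pinsker's inequality, the views at $\sigma$ and $\tilde\sigma$ are within $\zeta/\sqrt2+o(1)$ in total variation.

If $m\le\zeta n/\sqrt p$, then $m\le n/2$ and $\tilde\sigma^2\ge n$. The previous case, applied to $\tilde\sigma$, completes part (a).

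**Part (b).** For each $\theta$, modify the mechanism with noise $\tilde\sigma$ by first projecting every record onto the ball of radius $b=\sqrt p+\sqrt{2\ln(4n/\zeta)}$ around $\theta$. The Gaussian tail bound $\mathbb P[\|X_i-\theta\|>\sqrt p+u]\le e^{-u^2/2}$ shows that some record is changed with probability at most $\zeta/4$.

The projected sum has sensitivity $2b$. Put $\tilde\mu=2b/\tilde\sigma$. For any two neighbours, the privacy loss has law $\mathcal N(\omega^2/2,\omega^2)$ for some $\omega\le\tilde\mu$. The modified mechanism is therefore $(\tilde\epsilon,\delta)$-DP with
$$\tilde\epsilon=\tilde\mu^2/2+\tilde\mu\sqrt{2\ln(1/\delta)} .$$
Soundness for this mechanism implies that, for the original one,
$$\mathbb P[\epsilon_{\rm lb}>\tilde\epsilon]\le\beta+\zeta/4+\zeta/\sqrt2+o(1)\le\beta+\zeta$$
once $\tau$ is large. Since $p\ge\ln n$, we have $b=O_\zeta(\sqrt p)$, and hence $\tilde\mu=O_\zeta(\mu)$. ∎

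## Appendix C: Extended Related Work

The ratio $A/R^2$ is the gradient diversity of Yin et al. (2018). Mahsereci et al. (2017) compare the mean gradient with its sampling noise in order to stop training without a validation set. Balle et al. (2022) use stationarity to reconstruct one record from the model and all the other records. These works contain the underlying signal, but do not derive a privacy certificate from members alone.

Lemma 2 uses a correlation score, as do fingerprinting and tracing arguments (Bun et al., 2014; Dwork et al., 2015). Those arguments draw the data from a designed family of distributions, and centre the score with the population mean or a reference sample. Haghifam et al. (2025) study how many reference samples an attack needs. Our score is centred under the conditional law of the members given the model, and this centring occurs only in the proof.

The reweighting in Appendix B.2 has the form of the exponential mechanism (McSherry and Talwar, 2007), which Bassily et al. (2016) also use to turn expectation bounds into tail bounds.

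The term $m^2/(2n)$ in Theorem 3 is the classical finite de Finetti bound (Diaconis and Freedman, 1980). Conditioning on some coordinates to make the others nearly independent appears in Raghavendra and Tan (2012) and Berta et al. (2023). We combine it with (6), which supplies a second factor $1/n$ in relative entropy and gives the threshold $n/\sqrt I$.
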